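# The memory needed by relaxed stochastic optimization problems on networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual Approximate Dynamic Programming replaces each almost sure coupling constraint by its conditional expectation given an information process. We ask how many states this process needs when units with $S$ states, driven by a Markov noise, are coupled along the edges of a graph $G$. We assume that the exchanged quantities and an optimal multiplier have mean-square norm at most one on every edge. The answer is governed by a geometric profile $B_G(\varepsilon)$. With $S^{\lceil\varepsilon^{-2}\rceil B_G(\varepsilon)}$ states per constraint, an explicit construction comes within $4\varepsilon$, per edge and per period, of the Lagrangian bound with full information. This bound is the optimal value if the problem is convex. Conversely, on every graph there is a linear problem, with constraints of dimension $\lceil\log_2(4/\varepsilon)\rceil$, for which $S^{B_G(\varepsilon)/24}$ states leave a gap of at least $\varepsilon/32$. On graphs of bounded degree, the required number of states is therefore bounded independently of the number of units and of the horizon. It is at most exponential in a power of $1/\varepsilon$ if the graph is also planar, and doubly exponential in $1/\varepsilon$ on large expanders.

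*Keywords:* Stochastic optimization; Dual approximate dynamic programming; Information process; Price decomposition; Networks

## 1. Introduction

Many large stochastic control problems are made of units that would be easy to optimize if they did not exchange water, power or goods. When the units are the vertices of a graph $G=(V,E)$, such a problem reads

$$\min_{u}\ \sum_{i\in V}J^i(u^i), \tag{1a}$$

$$\text{s.t.}\quad \theta^{i,e}_t(u^i)+\theta^{j,e}_t(u^j)=0\quad\text{a.s.},\qquad \forall t,\ \forall e=\{i,j\}\in E. \tag{1b}$$

Dualizing (1b) separates the units. However, the multipliers depend on the whole history of the noise, so the subproblems remain intractable. Dual Approximate Dynamic Programming (DADP), due to Barty et al. [4,5], attaches to each constraint an *information process* $m^e_{t+1}=h^e_t(m^e_t,\xi_t)$ fed by the noise $\xi$. It then imposes only

$$\mathbb E\big[\theta^{i,e}_t(u^i)+\theta^{j,e}_t(u^j)\,\big|\,m^e_t,\xi_t\big]=0. \tag{2}$$

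Each subproblem becomes a dynamic program whose state is augmented by the adjacent information processes. This method and related price decompositions have been applied to hydro valleys [9], microgrids [8] and unit commitment [17].

Leclère [13] proved that, under continuity assumptions, such relaxations epi-converge when the conditioning σ-algebras converge to full information. This leaves open the question that decides whether the method is useful: can the gap be small while the information processes stay small? An exact low-dimensional process is known for a special quadratic model of Strugarek (see [4, Example 5]), but in general the choice is left to the user. For weakly coupled problems with a common signal, Brown and Zhang [7] obtain asymptotic optimality with multipliers that depend on the entire signal history. They also show that restricted multipliers can leave a gap proportional to the number of units. On networks, locality is usually derived from exponential decay of sensitivity, which relies on second-order conditions or a linear-quadratic structure [20,21].

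We answer the question graph by graph, with no assumption of mixing, discounting or curvature. Given edge lengths $\ell\in\mathbb R_+^E$, let $\operatorname{dist}_\ell$ be the shortest-path distance. Define the *growth profile*

$$B_G(\varepsilon):=\min\Big\{\max_{i\in V}\big|\{j:\operatorname{dist}_\ell(i,j)<1\}\big|\ :\ \ell\ge0,\ \sum_{e\in E}\ell_e\le\varepsilon|E|\Big\}. \tag{3}$$

Suppose that each unit has at most $S\ge2$ states, and that the outputs $\theta^{i,e}$ and an optimal multiplier have mean-square norm at most one on each edge. We measure the gap to the full-information Lagrangian bound, per edge and per period. In the setting of Section 2, the following holds for every graph and every $\varepsilon\in(0,1)$.

- Information processes with $S^{\lceil\varepsilon^{-2}\rceil B_G(\varepsilon)}$ states achieve a gap of at most $4\varepsilon$ (Theorem 2).
- There is a linear problem, with constraints of dimension $\lceil\log_2(4/\varepsilon)\rceil$, on which all information processes with at most $S^{B_G(\varepsilon)/24}$ states leave a gap of at least $\varepsilon/32$ (Theorem 8).

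At fixed accuracy, DADP thus escapes the curse of dimensionality on all networks of bounded degree, including those that cannot be cut into small pieces. The exponent of $S$ is polynomial in $1/\varepsilon$ on planar networks of bounded degree, and is $e^{\Theta(1/\varepsilon)}$ on large expanders. The two bounds on the exponent differ by a factor of order $\varepsilon^{-2}$, which cannot be removed from the upper bound in general (Proposition 10).

Our information processes consist of simulated copies of nearby units, each responding to prices produced by earlier copies. Prices cross an edge after a delay proportional to its length. To keep the iteration stable under these delays we borrow the scattering transformation of Anderson and Spong [3], which Hatanaka et al. [11] used in distributed optimization. With equal delays, the resulting $1/\varepsilon$ exchanges and $1/\varepsilon^2$ local steps are the rates known in nonsmooth decentralized optimization [12,18]. The profile (3) is related to spreading metrics [10] and to conformal growth [14], and the converse uses a duality between metrics and flows in the spirit of [6]. Our contribution is to show that this geometry controls, from both sides, the memory of the relaxation (2).

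Section 2 sets out the model. Section 3 constructs the information processes, and Section 4 proves the lower bounds. Section 5 draws the consequences for DADP on the usual families of networks.

### Notation

We write $[n]=\{1,\dots,n\}$. The symbol $|\cdot|$ denotes the Euclidean norm or the cardinality, and $\log$ is the natural logarithm. A *path* is oriented, has distinct vertices and has at least one edge.

## 2. Problem statement

Let $G=(V,E)$ be a finite simple graph with $E\neq\emptyset$. The noise $(\xi_t)_{t\in[T]}$ is a Markov chain in a standard Borel space, with natural filtration $(\mathcal F_t)$. It may contain both common and local components.

Unit $i$ has compact metric state and control spaces $\mathbb X^i$ and $\mathbb U^i$, and a deterministic initial state. Its dynamics $f^i_t$, costs $L^i_t$ and $\mathbb R^d$-valued outputs $\theta^{i,e}_t$, for $e\ni i$, are Borel functions of $(x,u,\xi)$ that are continuous in $(x,u)$. Costs and outputs are bounded.

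Let $\mathcal U^i$ be the set of $(\mathcal F_t)$-adapted controls with values in $\mathbb U^i$. A control $u\in\mathcal U^i$ generates the states $x_{t+1}=f^i_t(x_t,u_t,\xi_t)$, and we set

$$J^i(u)=\frac1T\,\mathbb E\sum_{t=1}^TL^i_t(x_t,u_t,\xi_t),\qquad \theta^{i,e}(u)=\big(\theta^{i,e}_t(x_t,u_t,\xi_t)\big)_{t\in[T]}.$$

Let $\mathcal H$ be the Hilbert space of square-integrable adapted $\mathbb R^d$-valued processes, with $\langle a,b\rangle=\frac1T\mathbb E\sum_ta_t\cdot b_t$ and norm $\|\cdot\|$. Throughout, the outputs are scaled so that

$$\|\theta^{i,e}(u)\|\le1\qquad\forall u\in\mathcal U^i. \tag{4}$$

We write $J(u)=\sum_iJ^i(u^i)$ and $\Theta_e(u)=\sum_{i\in e}\theta^{i,e}(u^i)$, and we denote by $v$ the value of Problem (1).

**Definition 1.** An *information process* is a process $m$ in a standard Borel space such that $m_1$ is deterministic and $m_{t+1}=h_t(m_t,\xi_t)$ for Borel maps $h_t$. A process is *driven by* $m$ if its value at each time $t$ is a bounded Borel function of $(m_t,\xi_t)$. A *shadow* of unit $i$ is the state process generated by one fixed element of $\mathcal U^i$.

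A shadow is a simulation, so it is not affected by the controls being optimized. If all units have at most $S$ states, an information process made of $K$ shadows has at most $S^K$ states.

For $\lambda\in\mathcal H^E$, the Lagrangian is $\mathcal L(u,\lambda)=J(u)+\sum_e\langle\lambda_e,\Theta_e(u)\rangle$. The dual function is $D=\sum_iD^i$, where

$$D^i(\lambda)=\inf_{u\in\mathcal U^i}\Big\{J^i(u)+\sum_{e\ni i}\langle\lambda_e,\theta^{i,e}(u)\rangle\Big\}. \tag{5}$$

The function $D^i$ is concave and, by (4), is 1-Lipschitz in each $\lambda_e$. Set $D^\star=\sup_\lambda D(\lambda)$.

Given a family $m=(m^e)_{e\in E}$ of information processes, let $v(m)$ be the value of Problem (1) with (1b) replaced by (2). The *DADP bound* $D(m)$ is the supremum of $D(\lambda)$ over the multipliers such that each $\lambda_{e,t}$ is $\sigma(m^e_t,\xi_t)$-measurable. Weak duality gives

$$D(m)\le v(m)\le v,\qquad D(m)\le D^\star\le v. \tag{6}$$

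**Definition 2.** The problem is *normalized* if $D$ has a maximizer with $\|\lambda_e\|\le1$ for all $e$. It is *convex* if each $\mathbb U^i$ is a convex subset of a Euclidean space, each $J^i$ is convex, and each map $u\mapsto\theta^{i,e}(u)$ is affine.

For a convex problem, the sets $\mathcal U^i$ are weakly compact in $L^2$ and the minimax theorem gives $D^\star=v$. Without convexity, no choice of information lifts the DADP bound above $D^\star$. We therefore study the gap $D^\star-D(m)$.

**Remark 1.** In [13] the conditioning variable is a process $Y_t$ that is a function of $(Y_{t-1},\xi_t)$. Taking $m_t=Y_{t-1}$ gives $\sigma(Y_t)\subset\sigma(m_t,\xi_t)$, so our lower bounds cover that formulation. Conversely, a multiplier $\lambda$ driven by $m$ is measurable with respect to $Y_t=(m_{t+1},\lambda_t)$, which has the required form.

## 3. Approximation result

### 3.1. Preliminaries

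The construction rests on the fact that a best response adds only one state variable to the process driving the prices.

**Lemma 1.** *Suppose that the multipliers $(\lambda_e)_{e\ni i}$ are driven by an information process $m$. Then the infimum in (5) is attained by a Borel feedback $u_t=\varphi_t(x_t,m_t,\xi_t)$.*

**Proof.** Write $\lambda_{e,t}=p_{e,t}(m_t,\xi_t)$. Set $\Phi_{T+1}=0$, and let $\Phi_t(x,m,\xi)$ be the minimum over $u\in\mathbb U^i$ of

$$L^i_t(x,u,\xi)+\sum_{e\ni i}p_{e,t}(m,\xi)\cdot\theta^{i,e}_t(x,u,\xi)+\mathbb E\big[\Phi_{t+1}\big(f^i_t(x,u,\xi),h_t(m,\xi),\xi_{t+1}\big)\,\big|\,\xi_t=\xi\big].$$

By backward induction and dominated convergence, this expression is bounded, Borel and continuous in $(x,u)$. Since $\mathbb U^i$ is compact, $\Phi_t$ is Borel and continuous in $x$, and there is a Borel minimizer $\varphi_t$ [1, Theorem 18.19].

For any adapted control, the Markov property shows that the Lagrangian cost incurred before time $t$, plus $\Phi_t(x_t,m_t,\xi_t)$, is a submartingale. Under $\varphi$ it is a martingale. Hence $\varphi$ is optimal. □

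### 3.2. Main result

**Theorem 2.** *Let $\varepsilon\in(0,1)$. For every problem of Section 2, there are information processes $m^e$, each made of at most $\lceil\varepsilon^{-2}\rceil B_G(\varepsilon)$ shadows, and multipliers $\hat\lambda_e$ driven by $m^e$, such that*

$$D(\hat\lambda)\ge D(\nu)-2\varepsilon\Big(1+\max_e\|\nu_e\|^2\Big)|E|\qquad\forall\nu\in\mathcal H^E. \tag{7}$$

*In particular, $D^\star-D(m)\le4\varepsilon|E|$ if the problem is normalized.*

**Proof.** Let $\ell$ attain the minimum in (3). We may assume $\ell\le1$, because truncating the lengths at 1 does not change the open unit balls. Set

$$n=\lceil\varepsilon^{-2}\rceil,\qquad\eta=n^{-1/2},\qquad\delta_e=\max\{1,\lceil n\ell_e\rceil\}\in[n].$$

*Step 1: the iteration.* A *port* is a pair $p=(i,e)$ with $i\in e$. The other port of $e$ is denoted by $p'$. Each port keeps its own price $\lambda_p^k\in\mathcal H$, receives a message $a_p^k\in\mathcal H$ and sends a message $w_p^k\in\mathcal H$. The index $k$ counts iterations and is unrelated to the time $t$.

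Start from $\mu_p^1=0$, with $w_p^k=0$ for $k\le0$. For $k=1,\dots,n$, define

$$a_p^k=w_{p'}^{k-\delta_e},\qquad\lambda_p^k=\frac{\mu_p^k+\eta a_p^k}{1+\eta},\qquad w_p^k=2\lambda_p^k-a_p^k. \tag{8}$$

Let $u^{i,k}$ solve (5) for the prices $\lambda^{i,k}:=(\lambda^k_{(i,e)})_{e\ni i}$, and let $x^{i,k}$ be the corresponding shadow. Then set

$$g_p^k=\theta^{i,e}(u^{i,k}),\qquad\mu_p^{k+1}=\lambda_p^k+\eta g_p^k. \tag{9}$$

Finally, let $\bar\lambda_p=\frac1n\sum_k\lambda_p^k$. For each edge $e$, choose one of its ports $p$ and put $\hat\lambda_e=\bar\lambda_p$.

*Step 2: the memory.* Let $X^{i,k}$ be the vector of the shadows $x^{j,l}$ indexed by

$$C(i,k)=\{(j,l):\ l\ge1,\ l+\operatorname{dist}_\delta(i,j)\le k\}.$$

An empty vector is a constant process. The triangle inequality gives

$$C(j,l)\subset C(i,k)\quad\text{whenever}\quad l+\operatorname{dist}_\delta(i,j)\le k. \tag{10}$$

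We show by induction on $k$ that the best responses exist and can be chosen so that, for every unit $i$ and every port $p$ of $i$:

1. $\mu_p^k$, $a_p^k$, $\lambda_p^k$ and $w_p^k$ are driven by $X^{i,k-1}$;
2. $u_t^{i,k}$ is a Borel function of $(x_t^{i,k},X_t^{i,k-1},\xi_t)$;
3. $X^{i,k}$ is an information process, and it drives $g_p^k$.

The process $\mu_p^k$ is driven by $X^{i,k-1}$, by (9) and the induction hypothesis. If $e=\{i,j\}$, then $a_p^k$ is either zero or driven by $X^{j,k-\delta_e-1}$, which is a subvector of $X^{i,k-1}$ by (10). This proves the first claim. Lemma 1, applied to $X^{i,k-1}$, gives the second.

For the third claim, let $(j,l)\in C(i,k)$. The update of $x^{j,l}$ uses only $x^{j,l}$, the noise and $X^{j,l-1}$, and the last of these is a subvector of $X^{i,k}$ by (10). Hence $X^{i,k}$ is an information process. It drives $g_p^k$ by the second claim.

If $(i,e)$ is the port chosen for $e$, then $\hat\lambda_e$ is driven by $m^e:=X^{i,n}$. Every $(j,l)\in C(i,n)$ satisfies $n\operatorname{dist}_\ell(i,j)\le\operatorname{dist}_\delta(i,j)<n$. Thus $m^e$ has at most $nB_G(\varepsilon)$ components.

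*Step 3: an energy estimate on each edge.* Fix $\nu\in\mathcal H^E$ and a port $p$ of an edge $e$. With $q_p^k=\lambda_p^k-a_p^k$, the relations (8) read

$$\mu_p^k=\lambda_p^k+\eta q_p^k,\qquad w_p^k=\lambda_p^k+q_p^k,\qquad a_p^k=\lambda_p^k-q_p^k.$$

Together with (4) and (9), they give

$$\begin{aligned}
\|\mu_p^k-\nu_e\|^2&\ge\|\lambda_p^k-\nu_e\|^2+2\eta\langle\lambda_p^k-\nu_e,q_p^k\rangle,\\
\|\mu_p^{k+1}-\nu_e\|^2&\le\|\lambda_p^k-\nu_e\|^2+2\eta\langle\lambda_p^k-\nu_e,g_p^k\rangle+\eta^2,\\
4\langle\lambda_p^k-\nu_e,q_p^k\rangle&=\|w_p^k-\nu_e\|^2-\|a_p^k-\nu_e\|^2.
\end{aligned}$$

Combining these three relations,

$$\langle\nu_e-\lambda_p^k,g_p^k\rangle\le\frac{\|\mu_p^k-\nu_e\|^2-\|\mu_p^{k+1}-\nu_e\|^2}{2\eta}+\frac\eta2+\frac{\|a_p^k-\nu_e\|^2-\|w_p^k-\nu_e\|^2}{4}.$$

Let $R_e$ be the sum of the left-hand side over $k\in[n]$ and over both ports of $e$. On the right-hand side, every message that has been both sent and received cancels. What remains of the last term comes from the $2\delta_e$ initial zero messages and the $2\delta_e$ messages still in transit. Setting

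$$W_e=\sum_{k=n-\delta_e+1}^n\big(\|w_p^k-\nu_e\|^2+\|w_{p'}^k-\nu_e\|^2\big),$$

we obtain

$$R_e\le\frac{\|\nu_e\|^2}{\eta}+n\eta+\frac{\delta_e}{2}\|\nu_e\|^2-\frac{W_e}{4}. \tag{11}$$

The messages in transit also control the disagreement between the two ports. Since $2\lambda_p^k=w_p^k+w_{p'}^{k-\delta_e}$, we have

$$2n(\bar\lambda_p-\bar\lambda_{p'})=\sum_{k=n-\delta_e+1}^n\big((w_p^k-\nu_e)-(w_{p'}^k-\nu_e)\big).$$

The inequality $\|y\|\le(1+\|y\|^2)/2$ then yields $n\|\bar\lambda_p-\bar\lambda_{p'}\|\le\delta_e/2+W_e/4$. Adding this to (11) and dividing by $n$,

$$\frac{R_e}{n}+\|\bar\lambda_p-\bar\lambda_{p'}\|\le\big(1+\|\nu_e\|^2\big)\Big(\frac1{\sqrt n}+\frac{\delta_e}{2n}\Big). \tag{12}$$

*Step 4: conclusion.* Let $u^k=(u^{i,k})_{i\in V}$. We use the optimality of $u^{i,k}$, and then the concavity and the Lipschitz property of $D^i$:

$$\frac1n\sum_k\mathcal L(u^k,\nu)=\frac1n\sum_{k,i}D^i(\lambda^{i,k})+\sum_e\frac{R_e}{n}\le D(\hat\lambda)+\sum_e\Big(\|\bar\lambda_p-\bar\lambda_{p'}\|+\frac{R_e}{n}\Big).$$

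We have $n^{-1/2}\le\varepsilon$ and $\sum_e\delta_e/n\le\sum_e(\ell_e+1/n)\le2\varepsilon|E|$. Hence (12) gives

$$\frac1n\sum_k\mathcal L(u^k,\nu)\le D(\hat\lambda)+2\varepsilon\Big(1+\max_e\|\nu_e\|^2\Big)|E|. \tag{13}$$

The left-hand side is at least $D(\nu)$, which proves (7). □

In the convex case, the same shadows also produce nearly feasible controls.

**Corollary 3.** *Suppose that the problem is convex and normalized. Then the processes of Theorem 2 satisfy $v-v(m)\le4\varepsilon|E|$. Moreover, the controls $\bar u^i=\frac1n\sum_ku^{i,k}$ are driven by $X^{i,n}$, and*

$$J(\bar u)\le v+2\varepsilon|E|,\qquad\sum_e\|\Theta_e(\bar u)\|\le10\,\varepsilon|E|.$$

**Proof.** The first claim follows from (6) and $D^\star=v$. Step 2 shows that $\bar u^i$ is driven by $X^{i,n}$. By convexity, (13) remains true with $\mathcal L(\bar u,\nu)$ on the left, and the choice $\nu=0$ bounds the cost.

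Maximizing over $\|\nu_e\|\le2$ gives $J(\bar u)+2\sum_e\|\Theta_e(\bar u)\|\le v+10\varepsilon|E|$. An optimal multiplier of norm at most one on each edge gives $J(\bar u)+\sum_e\|\Theta_e(\bar u)\|\ge v$. Subtracting proves the last claim. □

### 3.3. Constraints shared by many units

The production problem of [13, Section 5] has a single constraint that involves all the units. To cover it, in this subsection only, let $E$ be any finite family of nonempty subsets of $V$. The constraints are $\Theta_e(u)=\sum_{i\in e}\theta^{i,e}(u^i)=0$, and the other definitions are unchanged.

We combine shadows with the sampled Uzawa iteration, which Seguret et al. [19] use with deterministic prices. Subsampling of agents also appears in [2].

**Proposition 4.** *Suppose that the problem is normalized and that each unit belongs to at most $\Delta$ constraints. For every $n\ge1$, there are information processes, each made of at most $n\Delta^n$ shadows, such that*

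$$D^\star-D(m)\le\Delta|V|/\sqrt n.$$

**Proof.** Let $\eta=n^{-1/2}$ and $\lambda^1=0$. At iteration $k$, let $u^k$ be the best responses to $\lambda^k$ given by Lemma 1. For each $e$, draw a unit $i\in e$ uniformly and independently, and set

$$g_e^k=\theta^{i,e}(u^{i,k}),\qquad\lambda_e^{k+1}=\lambda_e^k+\eta g_e^k.$$

The draws are made offline. Suppose that, for each $e$, the prices $\lambda_e^1,\dots,\lambda_e^k$ are driven by an information process of at most $c_k$ shadows. To drive $\lambda_e^{k+1}$ as well, join the processes of the constraints containing $i$, which include $e$, and add the new shadow. Thus $c_1=0$ and $c_{k+1}\le\Delta c_k+1$, so that $c_n\le n\Delta^n$.

Let $\nu$ be an optimal multiplier with $\|\nu_e\|\le1$. Expanding $\|\lambda_e^{k+1}-\nu_e\|^2$ and summing gives $\sum_{k\le n}\langle\nu_e-\lambda_e^k,g_e^k\rangle\le\sqrt n$. Moreover,

$$D^\star-D(\lambda^k)\le\sum_e\langle\nu_e-\lambda_e^k,\Theta_e(u^k)\rangle,$$

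and $\Theta_e(u^k)$ is the mean of $|e|\,g_e^k$ given the earlier draws. By concavity, the mean of $D^\star-D(\frac1n\sum_k\lambda^k)$ over the draws is at most $\sum_e|e|/\sqrt n\le\Delta|V|/\sqrt n$. Some outcome of the draws does at least as well. □

For a single constraint we have $\Delta=1$, so $n$ shadows give a gap of at most $n^{-1/2}$ per unit and per period.

## 4. Examples requiring a large memory

We return to graphs. The lower bounds below apply to all information processes, whether or not they are made of shadows.

### 4.1. A technical lemma

The following is a form of the classical level-one inequality (see [16]).

**Lemma 5.** *Let $z$ be uniform on $\{-1,1\}^I$, with $I$ finite, and let $m$ be a random variable with at most $M$ values. Then $\mathbb E\,\big|\mathbb E[z\mid m]\big|^2\le2\log M$.*

**Proof.** Let $A$ be an event of positive probability, and let $y=\mathbb E[z\mid A]$. Jensen's inequality gives

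$$\mathbb P(A)\,e^{|y|^2}\le\mathbb E\,e^{y\cdot z}\le e^{|y|^2/2}.$$

Hence $|y|^2\le2\log(1/\mathbb P(A))$. Averaging over the level sets of $m$ gives twice the entropy of $m$, which is at most $2\log M$. □

### 4.2. From routings to optimization problems

**Definition 3.** A *$d$-routing* is a random set $\mathcal P$ of paths such that the number of paths using any given edge is at most $d$ and has mean at most 1. Let $\rho_{s,e}$ be the expected number of its paths with first vertex $s$ and last edge $e$. The routing has *spread* $b>0$ if

$$\sum_e\max_s\rho_{s,e}\le\mathbb E|\mathcal P|/b.$$

When the spread is large, a last edge cannot predict which unit it will be connected to, so it has to remember many of them.

**Proposition 6.** *Let $\mathcal P$ be a $d$-routing with spread $b$, and let $S,T\ge2$. There is a normalized convex problem on $G$, with horizon $T$, at most $S$ states per unit and constraints of dimension $d$, such that*

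$$D^\star-D(m)\ge v-v(m)\ge\tfrac14\,\mathbb E|\mathcal P|$$

*whenever every $m^e$ has at most $S^{b/12}$ states. This problem is a linear program, and its noise is finite and stagewise independent.*

**Proof.** Let $r=\lfloor\log_2S\rfloor$, so that $2^r\le S\le4^r$. The first noise is a uniform array $z\in\{-1,1\}^{V\times[r]}$. Unit $i$ stores the row $z_i$ and keeps it. Costs and outputs vanish at $t=1$. For $t\ge2$ the noise is $(c_t,\mathcal P_t)$, where $c_t$ is uniform in $[r]$ and $\mathcal P_t$ is a copy of $\mathcal P$. All these variables are independent.

Each unit $i$ has a control $u^i_\pi\in[-1,1]$ for each path $\pi$ of $G$. On each edge, the paths of $\mathcal P_t$ using it are assigned distinct coordinates of $\mathbb R^d$ in a fixed order. The outputs vanish in the remaining coordinates. For $\pi=(i_0,\dots,i_k)\in\mathcal P_t$, the coordinate assigned to $\pi$ on the edge $\{i_{l-1},i_l\}$ carries the constraint

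$$u_\pi^{i_{l-1}}-u_\pi^{i_l}=0,$$

with the convention that $u_\pi^{i_0}$ is replaced by the stored bit $\zeta=z_{i_0,c_t}$. The last unit pays $|u_\pi^{i_k}|$, and there is no other cost. Condition (4) holds because the mean number of paths on an edge is at most 1.

Feasibility forces each path to transmit its bit, so $v=(1-1/T)\,\mathbb E|\mathcal P|$. Put the multiplier $\zeta$ on every coordinate assigned to $\pi$, and zero on the unassigned coordinates. The contribution of $\pi$ to the Lagrangian telescopes to

$$|u_\pi^{i_k}|+\zeta(\zeta-u_\pi^{i_k})\ge1.$$

This multiplier is therefore optimal. Its norm is at most 1 on each edge, so the problem is normalized.

Now fix the information processes and a time $t\ge2$, and let $\hat z^e=\mathbb E[z\mid m^e_t]$. Since $\xi_t$ is independent of $(z,m^e_t)$, we also have $\hat z^e=\mathbb E[z\mid m^e_t,\xi_t]$. On a path with first vertex $s$ and last edge $e$, let the intermediate units transmit $z_{s,c_t}$ and let the last unit choose $\hat z^e_{s,c_t}$. These controls are adapted and satisfy (2). By the Cauchy–Schwarz inequality and Lemma 5, their expected cost at time $t$ is

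$$\begin{aligned}
\sum_{s,e}\frac{\rho_{s,e}}{r}\sum_{c=1}^r\mathbb E|\hat z^e_{s,c}|
&\le\big(\mathbb E|\mathcal P|\big)^{1/2}\Big(\sum_e\max_s\rho_{s,e}\,\frac{\mathbb E|\hat z^e|^2}{r}\Big)^{1/2}\\
&\le\mathbb E|\mathcal P|\,\Big(\frac{\log S}{6r}\Big)^{1/2}\le\frac12\,\mathbb E|\mathcal P|.
\end{aligned}$$

Thus $v-v(m)\ge v/2\ge\mathbb E|\mathcal P|/4$. The other inequality follows from (6) and $D^\star=v$. □

### 4.3. Arbitrary networks

Linear programming duality turns a large growth profile into a well-spread flow.

**Lemma 7.** *Let $\varepsilon\in(0,1)$ and $B=B_G(\varepsilon)$. There are weights $y_\pi\ge0$ on the paths of $G$, with total $Y\ge\varepsilon|E|/2$, such that*

$$\sum_{\pi\ni e}y_\pi\le1\quad\forall e\in E,\qquad\sum_e\max_sy_{s,e}\le Y/B.$$

*Here $y_{s,e}$ is the total weight of the paths with first vertex $s$ and last edge $e$.*

**Proof.** Since $\varepsilon<1$, every $\ell$ admissible in (3) has an edge shorter than 1. Hence $B\ge2$.

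Call *fan* a set of $B$ paths with the same last edge and distinct first vertices. Consider the linear program

$$\max_{x\ge0}\ \sum_Fx_F\qquad\text{s.t.}\quad\sum_F\frac{x_F}{B}\,\big|\{\pi\in F:e\in\pi\}\big|\le1\quad\forall e\in E,$$

where $F$ ranges over the fans. It is feasible and bounded. Let $Y$ be its value, let $x$ be a solution, and set $y_\pi=\sum_{F\ni\pi}x_F/B$. These weights have total $Y$ and satisfy the first inequality. They also satisfy the second, because a fan has at most one path from each vertex.

By duality, there is $\ell\ge0$ with $\sum_e\ell_e=Y$ such that the paths of every fan have average length at least 1. We claim that every open $\ell$-ball of radius $1/2$ has fewer than $B$ vertices.

Suppose instead that the ball centered at $i$ contains $B$ vertices. Since $B\ge2$, some edge $e$ at $i$ has $\ell_e<1/2$. From each of these $B$ vertices, follow a shortest route to $i$ until it first meets an endpoint of $e$, and then cross $e$. This produces a fan whose paths all have length less than 1, a contradiction.

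The open unit balls of $2\ell$ therefore have fewer than $B_G(\varepsilon)$ vertices. By (3), this forces $2Y>\varepsilon|E|$. □

**Theorem 8.** *Let $G$ be any graph as in Section 2, and let $\varepsilon\in(0,1)$, $S,T\ge2$ and $d\ge1$. There is a normalized linear problem on $G$, with horizon $T$, stagewise independent noise, at most $S$ states per unit and constraints of dimension $d$, such that*

$$D^\star-D(m)\ge v-v(m)\ge\Big(\frac\varepsilon4\Big)^{1/d}\frac{\varepsilon|E|}{16}$$

*whenever every $m^e$ has at most $S^{B_G(\varepsilon)/24}$ states. For $d\ge\log_2(4/\varepsilon)$, the gap is at least $\varepsilon|E|/32$.*

**Proof.** Take the weights of Lemma 7, and let $\alpha=(\varepsilon/4)^{1/d}$. Select each path $\pi$ independently with probability $\alpha y_\pi$. Discard every selected path that has an edge used by at least $d$ other selected paths. The remaining paths form a $d$-routing $\mathcal P$.

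Given that $\pi$ is selected, a union bound over the sets of $d$ other paths shows that a fixed edge of $\pi$ causes it to be discarded with probability at most $\alpha^d$. Write $|\pi|$ for the number of edges of $\pi$. The expected number of discarded paths is then at most

$$\alpha^{d+1}\sum_\pi y_\pi|\pi|\le\alpha^{d+1}|E|=\frac{\alpha\varepsilon|E|}{4}\le\frac{\alpha Y}{2}.$$

Hence $\mathbb E|\mathcal P|\ge\alpha Y/2\ge\alpha\varepsilon|E|/4$. Moreover $\rho_{s,e}\le\alpha y_{s,e}$, so

$$\sum_e\max_s\rho_{s,e}\le\frac{\alpha Y}{B_G(\varepsilon)}\le\frac{2\,\mathbb E|\mathcal P|}{B_G(\varepsilon)}.$$

The routing has spread $B_G(\varepsilon)/2$, and Proposition 6 applies. □

### 4.4. Scalar constraints

For $d=1$, Theorem 8 gives a gap of order $\varepsilon^2$ per edge. On 4-regular graphs of large girth, scalar constraints suffice to force a memory that is doubly exponential in the inverse of the gap.

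**Proposition 9.** *Let $G$ be 4-regular with girth greater than $2R$, where $R\ge1$ is an integer, and let $S,T\ge2$. There is a normalized linear problem on $G$, with horizon $T$, scalar constraints and at most $S$ states per unit, such that $v-v(m)\ge|E|/(32R)$ whenever every $m^e$ has at most $S^{3^{R-1}/12}$ states.*

**Proof.** At each vertex, independently, split the four incident edges into two pairs uniformly at random. Following the pairs defines a permutation $\tau$ of the $2|E|$ oriented edges. For each oriented edge $f$, the walk $\pi_f=(f,\tau f,\dots,\tau^{R-1}f)$ does not backtrack, so it is a path by the girth assumption. Its reverse is of the same form. Hence $\pi_f$ shares an edge with at most $2R-1$ of these paths in each direction.

Select each $\pi_f$ independently with probability $1/(8R)$, and keep it if it shares no edge with another selected path. A selected path is kept with probability at least $1/2$. We obtain a 1-routing with $\mathbb E|\mathcal P|\ge|E|/(8R)$.

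By the girth assumption, at most one path with $R$ edges has a given first vertex $s$ and a given last edge $e$. The pairings follow this path with probability $3^{1-R}$. Thus $\rho_{s,e}\le3^{1-R}/(8R)$, the routing has spread $3^{R-1}$, and Proposition 6 applies. □

The last example shows that the factor $\varepsilon^{-2}$ in Theorem 2 is needed, even on a graph with $B_G\le2$.

**Proposition 10.** *Let $G$ be a single edge, and let $n=2^r$ and $S=4^r$ with $r\ge1$. There is a normalized nonconvex problem, with $T=2$, $d=1$ and at most $S$ states per unit, such that $D^\star-D(m)\ge1/(7\sqrt n)$ whenever $m$ has at most $S^{n/36}$ states.*

**Proof.** The first noise is a uniform array $z\in\{-1,1\}^{[n]\times[r]}$. The first unit chooses $j\in[n]$ and stores $(j,z_j)$. The second noise is an independent uniform pair $(\sigma,c)\in\{-1,1\}^n\times[r]$. At $t=2$, the first unit outputs $\sigma_jz_{j,c}$, and the second outputs $-u$ at cost $|u|$, where $u\in[-1,1]$. All other costs and outputs vanish.

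Truncating $\lambda_2$ to $[-1,1]$ raises the dual function of the second unit by $\frac12\mathbb E(|\lambda_2|-1)_+$, and lowers that of the first by at most the same amount. Since the noise is finite, $D$ has a maximizer bounded by 1, and the problem is normalized.

Let $Z=\frac1n\sum_j\sigma_jz_{j,c}$ and take $\lambda_2=\operatorname{sign}Z$. By symmetry, $\mathbb E[\lambda_2\sigma_jz_{j,c}\mid z]=\mathbb E|Z|$ for every $j$. Since $\mathbb EZ^2=1/n$ and $\mathbb EZ^4\le3/n^2$, Hölder's inequality gives

$$2D^\star\ge\mathbb E|Z|\ge(3n)^{-1/2}.$$

Now let $\lambda_2$ be $\sigma(m_2,\xi_2)$-measurable. Take $u=\mathbb E[Z\mid m_2,\xi_2]$ and average the Lagrangian over the $n$ constant choices of $j$. The multiplier term vanishes. By the Cauchy–Schwarz inequality and Lemma 5,

$$2D(m)\le\mathbb E|u|\le\frac1n\Big(\frac{\mathbb E\,|\mathbb E[z\mid m_2]|^2}{r}\Big)^{1/2}\le\Big(\frac{\log4}{18\,n}\Big)^{1/2}.$$

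The result follows because $3^{-1/2}-(\log4/18)^{1/2}>2/7$. □

## 5. Consequences for dual approximate dynamic programming

### 5.1. The memory of a network

Let $\kappa_G(\varepsilon)$ be the least integer $K$ with the following property. For all $S\ge2$, every normalized problem on $G$ with at most $S$ states per unit admits information processes with at most $S^K$ states such that $D^\star-D(m)\le\varepsilon|E|$. The horizon, the noise and the dimension $d$ are arbitrary.

**Corollary 11.** *For every graph $G$ and every $\varepsilon\in(0,1/33)$,*

$$\frac1{24}\,B_G(33\varepsilon)\ \le\ \kappa_G(\varepsilon)\ \le\ \Big\lceil\frac{16}{\varepsilon^2}\Big\rceil\,B_G(\varepsilon/4).$$

**Proof.** Apply Theorem 8 with $33\varepsilon$ and Theorem 2 with $\varepsilon/4$. □

It remains to estimate the profile, which is a deterministic question about the graph.

**Proposition 12.** *Let $G$ have maximum degree at most $\Delta$, where $\Delta\ge2$, and let $\varepsilon\in(0,1)$.*

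1. *In all cases, $B_G(\varepsilon)\le\Delta^{\lceil1/\varepsilon\rceil}$.*
2. *If $G$ is a tree, then $B_G(\varepsilon)\le1+2\Delta/\varepsilon$. If $G$ is planar, then $B_G(\varepsilon)=O(\Delta^2/\varepsilon^2)$.*
3. *If $G$ is regular and all eigenvalues but one of its random walk lie in $[-\gamma,\gamma]$, with $0<\gamma<1$, then*
$$B_G(\varepsilon)\ge\tfrac14\min\big\{|V|,\ \gamma^{-\lfloor1/(2\varepsilon)\rfloor}\big\}.$$

**Proof.** For the first claim, take $\ell\equiv\varepsilon$.

For the second, give length 1 to a set of at most $\varepsilon|E|$ edges and length 0 to the others. The balls are the components left by deleting this set. In a rooted tree, repeatedly detach a minimal subtree with at least $2/\varepsilon$ vertices. Each piece has at most $1+2\Delta/\varepsilon$ vertices, and at most $\varepsilon|V|/2\le\varepsilon|E|$ edges are deleted. In a planar graph we may ignore isolated vertices, so that $|V|\le2|E|$. By [15], one can remove $O(|V|/\sqrt b)$ vertices and leave components of at most $b$ vertices. Delete the edges at these vertices, with $b$ a large enough multiple of $\Delta^2/\varepsilon^2$.

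For the third claim, let $\ell$ be admissible in (3) and let $R=\lfloor1/(2\varepsilon)\rfloor$. The stationary walk with $R$ steps has expected length at most $1/2$. Hence, for some starting vertex, it ends in the open unit ball around that vertex with probability at least $1/2$. Each endpoint has probability at most $1/|V|+\gamma^R$, and the bound follows. □

For fixed $\Delta$ and $\gamma$, and for $\varepsilon$ small, Corollary 11 and Proposition 12 give the following exponents.

| Network of degree at most $\Delta$ | $\kappa_G(\varepsilon)$ |
|---|---|
| Tree, such as a hydro valley | $O(\varepsilon^{-3})$ |
| Planar | $O(\varepsilon^{-4})$ |
| Arbitrary | $e^{O(1/\varepsilon)}$ |
| Expander as in Proposition 12, with at least $\gamma^{-1/\varepsilon}$ vertices | $e^{\Theta(1/\varepsilon)}$ |

We do not know the exact powers in the first two rows. We can, however, say exactly when the memory is independent of the size of the network.

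**Corollary 13.** *For a family $\mathcal G$ of graphs, the following statements are equivalent:*

1. *$\sup_{G\in\mathcal G}\kappa_G(\varepsilon)<\infty$ for every $\varepsilon>0$;*
2. *for every $\varepsilon>0$ there is $\Delta$ such that each $G\in\mathcal G$ can be reduced to maximum degree at most $\Delta$ by deleting at most $\varepsilon|E|$ edges.*

**Proof.** By Corollary 11, the first statement means that $\sup_{G}B_G(\varepsilon)<\infty$ for every $\varepsilon$. Given optimal lengths in (3), delete the edges of length at least 1. There are at most $\varepsilon|E|$ of them, and all remaining degrees are less than $B_G(\varepsilon)$.

Conversely, assume the second statement, with $\Delta\ge2$. Give length 1 to the deleted edges and length $\varepsilon$ to the others. Then $B_G(2\varepsilon)\le\Delta^{\lceil1/\varepsilon\rceil}$. □

### 5.2. Computation

The proof of Theorem 2 is a deterministic algorithm that does not need to know an optimal multiplier. It accepts any admissible lengths, for example $\ell\equiv\varepsilon$. Let $K$ be $\lceil\varepsilon^{-2}\rceil$ times the size of the largest open unit ball for these lengths.

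Suppose that $G$ has maximum degree $\Delta$. Suppose also that the noise consists of a common Markov chain with $Q$ states and of local noises, which are independent of this chain, across units and over time. Each unit is affected only by the common noise and its own. Finally, let the states, controls and local noises each take at most $S\ge2$ values.

Computing $\hat\lambda$ and $D(\hat\lambda)$ then takes $\lceil\varepsilon^{-2}\rceil+1$ dynamic programs per unit. Each involves $O(\Delta K)$ shadows and local noises, so the total number of arithmetic operations is

$$|V|\,T\,Q^2\,d\;S^{O(\Delta K)}.$$

For normalized problems of this type, with $S$, $\Delta$ and $\varepsilon$ fixed, the full-information Lagrangian bound is thus approximated within $4\varepsilon$ per edge and per period in time linear in the number of units and in the horizon.

**Remark 2.** These are worst-case guarantees, and the constants are too large for direct use at high accuracy. Theorem 8 shows that the dependence on the growth profile belongs to the relaxation itself. A general guarantee with substantially less memory has to use further structure in the units.
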